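\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\csection}[1]{\stepcounter{section}\begin{center}{\bf\large\thesection. #1}\end{center}}
\newcommand{\csubsection}[1]{\stepcounter{subsection}\begin{center}{\it\thesubsection. #1}\end{center}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\widetilde X}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\mR}{\mathbb R}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{\Large\bf A Short Proof of Asymptotic Normality in the
Popularity Regression-Based Latent Space Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

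\begin{document}
\maketitle

\begin{abstract}
Popularity regression explains the unequal degrees in a sparse network by nodal
covariates. Gao, Huang, Pan and Wang recently showed that two degree-based
estimators of the regression coefficient are asymptotically normal at rate
$N^{1/2}$, whereas estimators based on reciprocity and transitivity attain
$N^{(1+\delta)/2}$. Here $N$ is the number of nodes and $N^\delta$ is the order of
the mean degree. Their proofs rest on martingale decompositions. We derive all of
these limits from one change of variables and one counting bound on cumulants. The
bound ignores every cancellation in the scores, so the estimators differ only in a
covariance calculation. The argument covers the whole range $0\le\delta<1/2$,
non-normal latent positions, and any fixed number of common neighbors. It applies
to the global minimizers of the losses, and it shows that the limiting covariances
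are positive definite.

\medskip\noindent{\bf KEYWORDS:} Cumulants; Latent Space Model; Popularity
Regression; Sparse Network; $U$-Statistics
\end{abstract}

\csection{INTRODUCTION}

The edges of a network are dependent, and inference from network data has to take
this into account. The latent space model of \citet{hoff} attributes the dependence
to unobserved nodal positions. When the link function has Gaussian shape, many
network summaries can be computed in closed form \citep{rastelli}. \citet{chang}
let the width of the link function vary from node to node and interpreted it as
popularity.

\citet{gao} regressed this popularity on covariates, which gives the popularity
regression-based latent space model (PoRe-LSM). Their main result, stated as
Theorems 1--4, is the asymptotic normality of four estimators. The pseudo maximum
likelihood estimator (PMLE) and the in-degree estimator (IN) converge at rate
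$N^{1/2}$. The reciprocity estimator (RE) and the transitivity estimator (TR)
converge at rate $N^{(1+\delta)/2}$. Their Theorems 5 and 6 add non-normal latent
positions and a common-neighbor estimator (CN). They prove the four main theorems
one at a time, by splitting the sums involved into martingale difference sequences.
We know of no other proof.

A different approach to such sums goes through cumulants. \citet{bp} showed that the
$r$th cumulant of a classical $U$-statistic is $O(N^{1-r})$. \citet{lp} obtained
cumulant bounds for the generalized $U$-statistics of \citet{jn}, which allow random
edges. Their normal limits assume a bounded kernel and a nondegenerate first
projection. \citet{hho} bounded the cumulants of subgraph counts in weighted random
connection models on Poisson and determinantal points, and deduced normality when
the variance has full order. These two papers are the closest to ours in technique.
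Their theorems do not cover the RE and TR scores, which have unbounded signed
kernels and, for $\delta>0$, variances of smaller order.

Our observation is that this degeneracy can be ignored beyond the second moment.
Every score in PoRe-LSM is built from averages over small connected subgraphs, and
counting nodes shows that these averages still have cumulants $O(N^{1-r})$. The
fastest normalization needed is $N^{(1+\delta)/2}=o(N^{3/4})$. Hence all normalized
cumulants of order four or more tend to zero, and this forces a normal limit. The
last step is an idea of \citet{janson}, and the case we need takes a few lines to
prove. The counting follows the cumulant papers above, and the rescaling and the
covariance expansion are familiar from random geometric graphs
\citep[Chapter 3]{penrose}. No martingale is constructed, no conditional variance or
Lindeberg condition is checked, and the cases $\delta=0$ and $\delta>0$ are treated
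together. We use no result of \citet{gao}.

Section 2 sets up the model and states the two propositions on which everything
rests. Section 3 states the limit theorems for the estimators. Section 4 treats the
extensions, and Section 5 concludes. The proofs are in Appendices A and B.

\csection{METHODOLOGY}

\csubsection{Model and Notation}

Each node $1\le i\le N$ carries a covariate $X_i\in\mR^p$ and a latent position
$Z_i\in\mR$. Given all of these, the edge indicators $a_{ij}$, $i\ne j$, are
independent, and $a_{ij}=1$ with probability
\begin{equation}\label{model}
\exp\Big\{-\frac{(Z_i-Z_j)^2}{2\eps^2w_j^2}\Big\},\qquad
\eps=e^{\alpha_N},\quad w_j=e^{X_j^\top\beta}.
\end{equation}
Write $\theta=(\alpha_N,\beta^\top)^\top$, $\tX_i=(1,X_i^\top)^\top$ and
$d_i=\sum_{j\ne i}a_{ji}$. We work under two conditions.
\begin{itemize}
\item[(C1)] (Covariates and Positions) The $X_i$ are i.i.d.\ with nonsingular
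covariance, and $Ee^{b^\top X_1}<\infty$ for all $b\in\mR^p$. The $Z_i$ are
i.i.d., independent of the covariates, with a density $f$ such that $f$, $f'$ and
$f''$ are bounded.
\item[(C2)] (Sparsity) $\alpha_N=\log C_\alpha-(1-\delta)\log N+o(1)$, with
$C_\alpha>0$ and $0\le\delta<1/2$.
\end{itemize}
These are the conditions of \citet{gao}, with a general $f$ allowed from the start.
Two requirements that are implicit there have been written out. Independence of
positions and covariates underlies their formulas for link probabilities, and
$\theta$ is not identified if $\cov(X_1)$ is singular. Put
\[
\lambda=N\eps,\qquad \tau=\lim_{N\to\infty}\lambda^{-1},\qquad
F_k=\int f^k,\qquad c=\sqrt{2\pi}\,F_2 .
\]
Then $\lambda\sim C_\alpha N^\delta$ is bounded away from zero and $N\eps^2\to0$.
We have $\tau=C_\alpha^{-1}$ if $\delta=0$ and $\tau=0$ otherwise, and we set
$0^0=1$. For the standard normal density, $c=1/\sqrt2$ and $2\pi F_3=1/\sqrt3$.

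The letter $C$ denotes constants free of $N$, and dots denote derivatives in the
parameter. A function of $x$ is \emph{moderate} if it is bounded in norm by
$Ce^{C\|x\|}$. Moderate functions of finitely many $X_i$ have all moments, by (C1).

\csubsection{Averages over Connected Subgraphs}

A \emph{kernel of order $k\ge1$} is a measurable function $h(x,G)$ of covariates
$x=(x_1,\dots,x_k)$ and a directed graph $G$ on $\{1,\dots,k\}$. We require that it
be moderate in $x$, free of $N$, and zero unless $G$ is connected when directions
are ignored. It may be vector or matrix valued. For an ordered $k$-tuple $I$ of
distinct nodes, let $h_I$ be its value at the covariates and edges of $I$. Define
\[
T(h)=\frac1{N\lambda^{k-1}}\sum_I h_I .
\]

To describe the limits, place node $j$ at $u_j\in\mR$, put $w_j=e^{x_j^\top\beta}$,
and draw the edges independently with probabilities
$p_{ij}=\exp\{-(u_i-u_j)^2/(2w_j^2)\}$. Let $\bar h(x,u)$ be the resulting mean of
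$h$, and set
\[
h^\circ(x)=\int\bar h(x,u)\,du,\qquad \mu(h)=F_k\,Eh^\circ(X_1,\dots,X_k).
\]
In the integral, one coordinate of $u$ is pinned at zero and the others range over
$\mR$. By translation invariance it does not matter which one is pinned. For $k=1$
we have $h^\circ=h$.

These integrals are explicit. For a connected edge set $\mathcal E$ on
$\{1,\dots,k\}$,
\begin{equation}\label{gauss}
\Big(\prod_{(i,j)\in\mathcal E}a_{ij}\Big)^{\circ}=(2\pi)^{(k-1)/2}(\det L)^{-1/2},
\end{equation}
where $L$ is the matrix of the quadratic form
$\sum_{(i,j)\in\mathcal E}(u_i-u_j)^2/w_j^2$ in the unpinned coordinates. For a
tree this equals $\prod_{(i,j)\in\mathcal E}\sqrt{2\pi}\,w_j$.

Let $h$ and $h'$ have orders $k$ and $k'$. Two tuples $I$ and $J$ can share exactly
$s\ge1$ nodes in $\binom ks\binom{k'}s s!$ patterns. For each pattern,
$h_I(h'_J)^\top$ is a kernel of order $k+k'-s$. Let $\Gamma_s(h,h')$ be the sum of
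the $\mu$-values of these kernels.

\begin{proposition}[Scaling and Cumulants]\label{p1}
Under (C1) and (C2), the following hold.
\begin{itemize}
\item[(a)] Let $h$ have order $k$, $I=(1,\dots,k)$ and $j\le k$. Uniformly in $x$
and $z$,
\[
E(h_I\mid X_I=x,Z_j=z)
=\eps^{k-1}\big\{f(z)^{k-1}h^\circ(x)+O(\eps^2e^{C\|x\|})\big\}.
\]
In particular, $Eh_I=\eps^{k-1}\{\mu(h)+O(\eps^2)\}$.
\item[(b)] For scalar kernels $h_1,\dots,h_r$, the joint cumulant of
$T(h_1),\dots,T(h_r)$ is $O(N^{1-r})$.
\end{itemize}
\end{proposition}

\begin{proposition}[Limits of Subgraph Averages]\label{p2}
Under (C1) and (C2), the following hold.
\begin{itemize}
\item[(a)] $T(h)\to_p\mu(h)$. The convergence is uniform over a family $h_t$ that
is continuous in $t$ on a compact set and has a common moderate bound.
\item[(b)] For finitely many kernels, the vectors $N^{1/2}\{T(h)-\mu(h)\}$ converge
jointly to centered normal vectors with covariances
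\[
\sum_{s\ge1}\tau^{s-1}\Gamma_s(h,h')-kk'\mu(h)\mu(h')^\top .
\]
\item[(c)] If $h^\circ\equiv0$, then
$(N\lambda)^{1/2}\,T(h)\dto\cN\big(0,\sum_{s=2}^k\tau^{s-2}\Gamma_s(h,h)\big)$.
\end{itemize}
\end{proposition}

\noindent Both are proved in Appendix A. Parts (b) and (c) of Proposition \ref{p2}
are the source of the two convergence rates.

\csubsection{Reciprocity and Transitivity}

Both structures concern the chance of an edge $a_{12}$ given a configuration $B$ on
$k$ nodes. For $b\in\mR^p$, define
\begin{align*}
k=2:&\qquad B=a_{21}, & S_b&=e^{2b^\top(x_2-x_1)},\\
k\ge3:&\qquad B=\prod_{l=3}^k a_{1l}a_{l2}, &
S_b&=\sum_{l=3}^k\big\{1+e^{2b^\top(x_l-x_2)}\big\}^{-1},
\end{align*}
and let $\rho_b=\{S_b/(1+S_b)\}^{1/2}$ and $\rho=\rho_\beta$. Reciprocity is the
case $k=2$, and transitivity is the case $k=3$.

Pin $u_1=0$ and integrate $\bar B$ over $u_3,\dots,u_k$. Variances add under
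Gaussian convolution, so the result is proportional to
$\exp\{-S_\beta u_2^2/(2w_2^2)\}$. Including the edge $a_{12}$ replaces $S_\beta$ by
$S_\beta+1$. Integrating over $u_2$ therefore gives
\begin{equation}\label{balance}
(Ba_{12})^\circ(x)=\rho(x)B^\circ(x)\qquad\text{for every }x.
\end{equation}
This is the limiting form of the conditional probabilities computed by \citet{gao}.

\csection{PARAMETER ESTIMATION}

Every estimator below minimizes its loss over the whole Euclidean space. Each
theorem includes the assertion that the minimizer exists and is unique with
probability tending to one.

\csubsection{The Two Degree-Based Estimators}

The estimators $\widehat\theta_{\rm pmle}$ and $\widehat\theta_{\rm in}$ minimize,
over $\vartheta\in\mR^{p+1}$,
\[
\cL_{\rm pmle}(\vartheta)=\sum_{i=1}^N\big\{(N-1-d_i)\,c\,e^{\tX_i^\top\vartheta}
-d_i\tX_i^\top\vartheta\big\},\qquad
\cL_{\rm in}(\vartheta)=\sum_{i=1}^N\big(d_i-Nc\,e^{\tX_i^\top\vartheta}\big)^2 .
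\]

\begin{theorem}[Limits of PMLE and IN]\label{t1}
Let (C1) and (C2) hold. Put $q_i=\tX_i$ for PMLE and $q_i=2cw_i\tX_i$ for IN. In
either case $N^{1/2}(\widehat\theta-\theta)\dto\cN(0,\bH^{-1}\bM\bH^{-1})$, where
$\bH=cE(w_1q_1\tX_1^\top)$ and
\begin{align*}
\bM={}&(2\pi F_3-c^2)\big\{E(w_1^2q_1q_1^\top)+3E(w_1q_1)E(w_1q_1^\top)\big\}\\
&+\tau c\,E\Big\{w_1q_1q_1^\top+\frac{w_1w_2}{(w_1^2+w_2^2)^{1/2}}\,q_1q_2^\top\Big\}.
\end{align*}
Both matrices are positive definite.
\end{theorem}

\noindent See Appendix B.2 for the proof. For standard normal positions,
$2\pi F_3-c^2=1/\sqrt3-1/2$. Substituting the two choices of $q_i$ then gives
exactly the matrices in Theorems 1 and 2 of \citet{gao}.

\csubsection{The Reciprocity- and Transitivity-Based Estimators}

With $B$ and $\rho_b$ as in Section 2.3, let $\widehat\beta_k$ minimize $T(\ell_b)$
over $b\in\mR^p$, where
\[
\ell_b=-B\big\{a_{12}\log\rho_b+(1-a_{12})\log(1-\rho_b)\big\}.
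\]
The normalizing factor in $T$ does not affect the minimizer. After relabeling the
nodes, $\widehat\beta_2$ is RE and $\widehat\beta_3$ is TR. The score kernel is
\[
\psi=-\dot\ell_\beta=B(a_{12}-\rho)\frac{\dot\rho}{\rho(1-\rho)} .
\]

\begin{theorem}[Limits of the Higher-Order Estimators]\label{t2}
Let (C1) and (C2) hold, and fix $k\ge2$. Then
\[
N^{(1+\delta)/2}(\widehat\beta_k-\beta)\dto
\cN\Big(0,\;C_\alpha^{-1}\bH^{-1}\Big(\sum_{s=2}^k\tau^{s-2}\bM_s\Big)\bH^{-1}\Big),
\]
where $\bH=\mu[B\dot\rho\dot\rho^\top/\{\rho(1-\rho)\}]$ and
$\bM_s=\Gamma_s(\psi,\psi)$. All of $\bH,\bM_2,\dots,\bM_k$ are positive definite.
\end{theorem}

\noindent See Appendix B.3 for the proof. By \eqref{gauss}, each matrix is the
expectation of an explicit function of the covariates.

For $k=2$, put $\Delta=X_2-X_1$. Then $\dot\rho=\rho(1-\rho^2)\Delta$ and
$\psi=a_{21}(a_{12}-\rho)(1+\rho)\Delta$. In $\bM_2$, the pattern $J=I$ contributes
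$\bH$. Reversing the pair replaces $\rho^2$ by $1-\rho^2$ and $\Delta$ by $-\Delta$,
so the other pattern contributes $-cE\{w_1\rho^3(1-\rho^2)\Delta\Delta^\top\}$. Thus
\[
\bH=cE\{w_1\rho(1-\rho^2)(1+\rho)\Delta\Delta^\top\},\qquad
\bM_2=cE\{w_1\rho(1-\rho^2)(1+\rho-\rho^2)\Delta\Delta^\top\}.
\]
With $c=1/\sqrt2$, these are the matrices in Theorem 3 of \citet{gao}. For $k=3$,
the middle matrix is $\bM_2$ if $\delta>0$ and $\bM_2+C_\alpha^{-1}\bM_3$ if
$\delta=0$. This is their Theorem 4.

\medskip\noindent{\bf Remark 1.} The matrices in Theorems 4--6 of \citet{gao} are
defined in a supplement that was not available to us. We have derived them
independently and have not compared the expressions term by term. The limiting
covariance is in any case determined by the estimator. Our description of their
proofs is likewise taken from their main text.

\csection{SOME EXTENSIONS}

\csubsection{Non-Normal Latent Positions}

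Theorem 5 of \citet{gao} assumes a smooth bounded density whose derivatives are all
integrable. Such a density satisfies (C1), because an integrable function with an
integrable derivative is bounded. The loss defining $\widehat\beta_k$ does not
involve $f$. Replacing $c$ by $1/\sqrt2$ in $\cL_{\rm pmle}$ or $\cL_{\rm in}$ only
shifts the fitted intercept. Hence Theorems \ref{t1} and \ref{t2} contain their
Theorem 5.

\csubsection{Common Neighbors}

The estimator $\widehat\beta_4$ is CN. Theorem \ref{t2} gives Theorem 6 of
\citet{gao}, with $\bM_{{\rm cn},1}=\bM_2$ and
$\bM_{{\rm cn},\Delta}=\bM_3+C_\alpha^{-1}\bM_4$. One misprint needs attention.
Their Section 4.2 displays the response probability as $S_b(1+S_b)^{-1/2}$, which
can exceed one. We use $\{S_b/(1+S_b)\}^{1/2}$, the expression that appears in their
Section 5.2 and reduces to the transitivity probability.

\csection{CONCLUDING REMARKS}

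The faster rate has a single cause. When $h^\circ\equiv0$, pairs of tuples sharing
one node make a negligible contribution to the variance, and pairs sharing two nodes
take over. Since $\bM_2$ is positive definite for every $k$, no fixed number of
common neighbors improves the rate of these estimators.

The argument also reaches beyond (C2). Proposition \ref{p1} and the consistency
proofs hold for all $0\le\delta<1$. Proposition \ref{p2}(b) needs only
$N^{1/2}\eps^2\to0$, so the result for IN holds for $\delta<3/4$. The mean and
variance calculations for Proposition \ref{p2}(c) need only $N\eps^{5/2}\to0$, and
the cumulants of order at least five then vanish in the limit. By \citet{janson},
convergent means and variances, together with vanishing cumulants of all
sufficiently high orders, imply a normal limit. With this result in place of Step 1
of Appendix A.2, Theorem \ref{t2} holds for $\delta<3/5$.

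\appendix
\csection{PROOFS OF THE PROPOSITIONS}

\csubsection{Proof of Proposition \ref{p1}}

(a) Pin $u_j=0$ and let $D=\max_l|u_l|$. For $k\ge2$, a connected graph on these
points has an edge of length at least $D/k$. Hence
\begin{equation}\label{tail}
\|\bar h(x,u)\|\le Ce^{C\|x\|}\exp\big\{-D^2/(2k^2\max_l w_l^2)\big\},
\end{equation}
and so $\int(1+D^2)\|\bar h(x,u)\|\,du$ is moderate. The substitution
$Z_l=z+\eps u_l$ in \eqref{model} gives
\[
E(h_I\mid X_I=x,Z_j=z)=\eps^{k-1}\int\bar h(x,u)\prod_{l\ne j}f(z+\eps u_l)\,du .
\]
By Taylor's formula, the product equals $f(z)^{k-1}$, plus a term linear in $u$,
plus $O(\eps^2D^2)$ uniformly in $z$. The linear term integrates to zero because
$\bar h(x,-u)=\bar h(x,u)$. This proves the first formula, and averaging over $x$
and $z$ proves the second. The case $k=1$ is trivial.

(b) Let $h_j$ have order $k_j$. By multilinearity, the cumulant is the sum of the
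joint cumulants $\kappa(h_{1,I_1},\dots,h_{r,I_r})$ over all tuples, divided by
$N^r\lambda^{\sum_j(k_j-1)}$. Call a family of tuples \emph{linked} if it cannot be
split into two nonempty parts with no node in common. Disjoint sets of nodes carry
independent data, so only linked families contribute.

Take a linked family with $n$ nodes in all. Its tuples can be listed so that each
one after the first meets an earlier one. Hence $n-1\le\sum_j(k_j-1)$. Its cumulant
is a fixed linear combination of products $\prod_A E\prod_{j\in A}h_{j,I_j}$, where
$A$ runs through the blocks of a partition of $\{1,\dots,r\}$. By independence we
may split the blocks until each is linked. Then $\prod_{j\in A}h_{j,I_j}$ is one of
finitely many kernels on the $n_A$ nodes of the block, and its mean is
$O(\eps^{n_A-1})$ by (a). Listing the blocks as we listed the tuples gives
$n-1\le\sum_A(n_A-1)$. So the cumulant of the family is $O(\eps^{n-1})$.

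There are $O(N^n)$ families with $n$ nodes. Together they contribute
$O(N\lambda^{n-1})$, which is $O(N\lambda^{\sum_j(k_j-1)})$ because $\lambda$ is
bounded away from zero. \qed

\csubsection{Proof of Proposition \ref{p2}}

(a) By Proposition \ref{p1}, $T(h)$ has variance $O(N^{-1})$ and
\begin{equation}\label{mean}
ET(h)=\{1+O(N^{-1})\}\{\mu(h)+O(\eps^2)\}.
\end{equation}
This gives pointwise convergence. The oscillation
$\sup_{\|t-t_0\|<\eta}\|h_t-h_{t_0}\|$ is itself a kernel, and its $\mu$-value tends
to zero with $\eta$ by dominated convergence. So $\mu(h_t)$ is continuous, and a
finite cover of the compact set gives uniformity.

We prove (b) and (c) together.

\smallskip\noindent{\it Step 1: Normality.} Let $W_N$ be a fixed scalar linear
combination of the averages, centered at its mean and multiplied by $N^{1/2}$ or
$(N\lambda)^{1/2}$. Suppose that $\var(W_N)\to\sigma^2$. By Proposition
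\ref{p1}(b), its $r$th cumulant satisfies
\[
\kappa_r(W_N)=O\{(N\lambda)^{r/2}N^{1-r}\}=O(N\eps^{r/2})\to0\qquad(r\ge4).
\]
Thus $EW_N^4$ is bounded, and so is $\kappa_3(W_N)$. Consider any subsequence along
which $W_N\dto W$ and $\kappa_3(W_N)\to\kappa$. All moments converge, so the moments
of $W$ are the derivatives at zero of the entire function
$\exp(\sigma^2t^2/2+\kappa t^3/6)$. Summing the even terms shows that
$E\cosh(tW)<\infty$ for all real $t$. Therefore
$\log Ee^{tW}=\sigma^2t^2/2+\kappa t^3/6$ on $\mR$. The left side is convex, which
forces $\kappa=0$. Hence $W_N\dto\cN(0,\sigma^2)$. By the Cram\'er--Wold device, it
remains to find the means and covariances.

\smallskip\noindent{\it Step 2: Means and covariances.} By \eqref{mean}, the
normalized bias is $O(N^{-1/2}+N^{1/2}\eps^2)$ in (b) and $O(N\eps^{5/2})$ in (c).
Both tend to zero.

Disjoint tuples are independent. A pattern with $s$ shared nodes occurs for
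$N^{k+k'-s}\{1+o(1)\}$ pairs $(I,J)$, and Proposition \ref{p1}(a) gives
\[
\cov(h_I,h'_J)=\eps^{k+k'-s-1}\big[\mu\{h_I(h'_J)^\top\}+o(1)\big]
-\eps^{k+k'-2}\big[\mu(h)\mu(h')^\top+o(1)\big].
\]
There are $kk'$ patterns with $s=1$. So the pairs sharing $s$ nodes contribute
\begin{equation}\label{cov}
\frac{1}{N\lambda^{s-1}}\big\{\Gamma_s(h,h')-\mathbf 1(s=1)\,kk'\mu(h)\mu(h')^\top+o(1)\big\}
\end{equation}
to $\cov\{T(h),T(h')\}$. This proves (b).

For (c), we need a better bound when $s=1$. Given the covariate and position of the
single shared node, $h_I$ and $h_J$ are independent. Since $h^\circ\equiv0$,
Proposition \ref{p1}(a) bounds each conditional mean by $\eps^{k+1}$ times a
moderate function. Thus $\cov(h_I,h_J)=O(\eps^{2k+2})$, and these pairs contribute
$O(\eps^4/N)$. After multiplication by $N\lambda$ this is $O(N\eps^5)=o(1)$. The
terms \eqref{cov} with $s\ge2$ give the stated covariance. \qed

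\csection{PROOFS OF THE THEOREMS}

\csubsection{From Scores to Estimators}

We use the usual Taylor argument; see, e.g., \citet[Chapter 5]{vdv}.

\begin{lemma}\label{l1}
Let $Q_N$ be random, twice continuously differentiable functions on a Euclidean
space, and let $r_N\to\infty$. Suppose that
\begin{itemize}
\item[(i)] $r_N\dot Q_N(0)\dto\cN(0,\bM)$;
\item[(ii)] $\ddot Q_N$ converges in probability, uniformly on compact sets, to a
nonrandom continuous function whose value $\bH$ at zero is positive definite;
\item[(iii)] $Q_N$ is convex, or $\sup\{\|t\|:Q_N(t)\le Q_N(0)\}\to_p0$.
\end{itemize}
Then $Q_N$ has a unique global minimizer $\widehat t$ with probability tending to
one, and $r_N\widehat t\dto\cN(0,\bH^{-1}\bM\bH^{-1})$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. By (i) and (ii), with probability tending to one,
$\ddot Q_N\succeq\bH/2$ on the ball $\|t\|\le\eta$ and $Q_N>Q_N(0)$ on its boundary.
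Under either part of (iii), the set $\{Q_N\le Q_N(0)\}$ also lies inside this ball
with probability tending to one. So $\widehat t$ exists, is unique, and is $o_p(1)$.
Finally, $0=\dot Q_N(0)+\{\int_0^1\ddot Q_N(s\widehat t\,)\,ds\}\widehat t$, and the
integral tends to $\bH$ in probability.
\end{proof}

\csubsection{Proof of Theorem \ref{t1}}

Put $y_i=d_i/\lambda$, $g_{t,i}=cw_ie^{\tX_i^\top t}$ and $\xi_i=y_i-g_{0,i}$. Up to
positive factors and additive constants, the two losses at $\theta+t$ are
\[
Q_N^{\rm pmle}(t)=\frac1N\sum_i\big\{(1-N^{-1}-\eps y_i)g_{t,i}-y_i\tX_i^\top t\big\},
\qquad Q_N^{\rm in}(t)=\frac1N\sum_i(y_i-g_{t,i})^2 .
\]
We check the conditions of Lemma \ref{l1} with $r_N=N^{1/2}$.

\smallskip\noindent{\it Step 1: Score and Hessian.} For any moderate
$q_i=q(X_i)$, we have
\begin{equation}\label{resid}
N^{-1}\sum_i\xi_iq_i=T(h)-T(h'),\qquad h=a_{21}q_1,\quad h'=cw_1q_1 .
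\end{equation}
These kernels have orders two and one, and $\mu(h)=\mu(h')=cm$ with $m=E(w_1q_1)$.
With $q_i$ as in the theorem, \eqref{resid} equals $-\dot Q_N(0)$ for IN. For PMLE
it does so up to $O_p(N^{-1}+\eps)=o_p(N^{-1/2})$.

Let $R=E(w_1^2q_1q_1^\top)$. Two edges can share one node in four ways, and in just
one of these they have the same receiver. Formula \eqref{gauss} gives
\begin{gather*}
\Gamma_1(h,h)=2\pi F_3(R+3mm^\top),\qquad \Gamma_1(h,h')=c^2(R+mm^\top),\qquad
\Gamma_1(h',h')=c^2R,\\
\Gamma_2(h,h)=\mu(a_{21}q_1q_1^\top+a_{21}a_{12}q_1q_2^\top)
=cE\Big\{w_1q_1q_1^\top+\frac{w_1w_2\,q_1q_2^\top}{(w_1^2+w_2^2)^{1/2}}\Big\}.
\end{gather*}
The terms $kk'\mu\mu^\top$ in Proposition \ref{p2}(b) total $(2-1)^2c^2mm^\top$. The
limiting covariance of the score is therefore
\[
\Gamma_1(h,h)-2\Gamma_1(h,h')+\Gamma_1(h',h')-c^2mm^\top+\tau\Gamma_2(h,h)=\bM,
\]
which proves (i). By Proposition \ref{p2}(a), the Hessians converge uniformly on
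compact sets to $E(g_{t,1}\tX_1\tX_1^\top)$ for PMLE and to
$E\{(4g_{t,1}^2-2g_{0,1}g_{t,1})\tX_1\tX_1^\top\}$ for IN. At $t=0$, each equals the
corresponding $\bH$.

The matrices $\bH$ and $R$ are positive definite by (C1), so (ii) holds. Moreover,
$2\pi F_3-c^2=2\pi\var\{f(Z_1)\}>0$, because a continuous density on $\mR$ cannot be
constant on the set where it is positive. Also
$\Gamma_2(h,h)=\mu(\zeta\zeta^\top)/2\succeq0$ with $\zeta=a_{21}q_1+a_{12}q_2$.
Thus $\bM$ is positive definite. Since $d_i\le N-1$, the PMLE loss is convex, and
the proof for PMLE is complete.

The next two steps verify (iii) for IN. Their only purpose is to exclude distant
minima of its nonconvex loss.

\smallskip\noindent{\it Step 2: Residual sums over half-spaces.} Let
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|_r$ refer to the uniform probability on
the $N$ nodes. Given $(X_i,Z_i)$, the degree $d_i$ is binomial with mean at most
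$C\lambda w_i$. Hence $\|\xi\|_4=O_p(1)$. Put
$\nu(A)=N^{-1}\sum_i\xi_i\mathbf 1(\tX_i\in A)$. By \eqref{resid} and Proposition
\ref{p2}(a), $\nu(A)\to_p0$ for each Borel set $A$. With $A_v=\{z:v^\top z>0\}$, we
claim that
\begin{equation}\label{half}
\sup_v|\nu(V\cap A_v)|\to_p0\qquad\text{for every linear subspace }V\subseteq\mR^{p+1}.
\end{equation}
This is a version of the classical Glivenko--Cantelli theorem for half-spaces
\citep[see][]{wolfowitz}.

We use induction on $\dim V$, the case $V=\{0\}$ being trivial. It suffices to
consider unit vectors $v\in V$. Given such a vector $v_0$ and $\eta>0$, choose $r>0$
so that $U=\{z:0<|v_0^\top z|\le r\|z\|\}$ satisfies $P(\tX_1\in U)<\eta^2$. If
$\|v-v_0\|<r$, then outside $U$ the set $V\cap A_v$ agrees with the disjoint union
of $V\cap A_{v_0}$ and $V\cap v_0^\perp\cap A_v$. The induction hypothesis and the
Cauchy--Schwarz inequality give $|\nu(V\cap A_v)|\le\eta\|\xi\|_2+o_p(1)$, uniformly
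in these $v$. A finite cover of the unit sphere proves \eqref{half}.

\smallskip\noindent{\it Step 3: Consistency of IN.} Each set $\{i:g_{t,i}>s\}$ with
$s>0$ has the form $\{i:\tX_i\in A_v\}$. Write
$g_t=\int_0^K\mathbf 1(g_t>s)\,ds+(g_t-K)_+$. The inequalities of H\"older and
Markov give
\begin{equation}\label{layer}
|\langle\xi,g_t\rangle|\le K\sup_v|\nu(A_v)|+K^{-1/2}\|\xi\|_4\|g_t\|_2^{3/2}.
\end{equation}
If $Q_N(t)\le Q_N(0)$, then $\|g_t-g_0\|_2^2\le2\langle\xi,g_t-g_0\rangle$. This
implies $\|g_t\|_2\le\|g_0\|_2+2\|\xi\|_2=O_p(1)$. Letting $N\to\infty$ and then
$K\to\infty$ in \eqref{layer}, we obtain $\|g_t-g_0\|_2=o_p(1)$ uniformly over such
$t$.

On the other hand, $\|g_t-g_0\|_2$ is nondecreasing along rays from the origin. On
any sphere $\|t\|=\eta>0$ it converges uniformly in probability to
$\{E(g_{t,1}-g_{0,1})^2\}^{1/2}$, which is continuous and positive by (C1). This
proves (iii). \qed

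\csubsection{Proof of Theorem \ref{t2}}

We apply Lemma \ref{l1} to $Q_N(t)=T(\ell_{\beta+t})$, with
$r_N=(N\lambda)^{1/2}\sim C_\alpha^{1/2}N^{(1+\delta)/2}$.

\smallskip\noindent{\it Step 1: Score and Hessian.} For $b$ in a bounded set, $S_b$,
$1/S_b$ and the first two derivatives of $S_b$ have a common moderate bound. Since
$\rho_b^{-2}=1+1/S_b$ and $(1-\rho_b)^{-1}\le2(1+S_b)$, so do $\ell_b$, $\dot\ell_b$
and $\ddot\ell_b$. By \eqref{balance}, $\psi^\circ\equiv0$ and
$\mu(\ddot\ell_\beta)=\bH$. Proposition \ref{p2}(c) gives (i), and Proposition
\ref{p2}(a) gives the convergence in (ii).

For $v\in\mR^p$, put $\omega_v=\{\min_{l\ne2}v^\top(x_l-x_2)\}_+$. If $v\ne0$, then
$v^\top X_1$ is not constant, so $\omega_v>0$ with positive probability. On that
event, $S_{\beta+tv}$ and hence $\rho_{\beta+tv}$ have strictly negative derivatives
in $t\in\mR$. As $B^\circ>0$, it follows that $v^\top\bH v>0$. This completes (ii).

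\smallskip\noindent{\it Step 2: Consistency.} By \eqref{balance},
$\mu(\ell_b)-\mu(\ell_\beta)=\mu\{B\,\mathrm{KL}(\rho,\rho_b)\}$, where KL is the
Kullback--Leibler divergence between Bernoulli laws. This is positive for
$b\ne\beta$, because $\rho_b<\rho$ when $\omega_{b-\beta}>0$.

Next, $\rho_b^2\le\min(1,S_b)\le ke^{-2\omega_b}$, so
$\ell_b\ge Ba_{12}(\omega_b-k)$. Therefore
\[
T(\ell_b)\ge\|b\|\inf_{\|v\|=1}T(Ba_{12}\omega_v)-kT(Ba_{12}).
\]
By Proposition \ref{p2}(a), the infimum tends in probability to a positive constant,
and $T(Ba_{12})$ and $T(\ell_\beta)$ converge. So
$\{b:T(\ell_b)\le T(\ell_\beta)\}$ lies in a fixed closed ball with probability
tending to one. On that ball, $T(\ell_b)$ converges uniformly to the continuous
function $\mu(\ell_b)$, whose only minimizer is $\beta$. This proves (iii), and with
it the limit law.

\smallskip\noindent{\it Step 3: Positive definiteness of $\bM_s$.} We use the
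information identity for unbiased estimating functions \citep{godambe}. Fix $v\ne0$
and $2\le s\le k$. Let $\phi$ be the average of $v^\top\psi$ over all relabelings of
its $k$ nodes. Relabeling permutes the overlap patterns, so
$v^\top\bM_sv=\Gamma_s(\phi,\phi)$.

In the setting of Section 2.2, pin $u_1=0$ and hold fixed the covariates, positions
and mutual edges of nodes $1,\dots,s$. Let $\phi_s$ be the result of averaging
$\phi$ over the other covariates and edges and integrating over the other positions.
By symmetry and Fubini's theorem, each pattern contributes to $\Gamma_s(\phi,\phi)$ a
positive multiple of the integral of $\phi_s^2$. Thus $v^\top\bM_sv\ge0$.

Suppose that $v^\top\bM_sv=0$. Then $\phi_s=0$, and hence $\phi_2=0$, almost
everywhere. This holds for all four values of $(a_{12},a_{21})$, since each has
positive probability when $u_2\ne0$. Keep $\phi$ fixed, and let $\mu_t$ denote $\mu$
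with the edges drawn under $\beta+tv$. Identity \eqref{balance} at that parameter
gives
\[
\mu_t(\phi)=\mu_t\Big\{B(\rho_{\beta+tv}-\rho)\frac{v^\top\dot\rho}{\rho(1-\rho)}\Big\},
\qquad\text{so}\qquad
\frac{d}{dt}\mu_t(\phi)\Big|_{t=0}=v^\top\bH v>0 .
\]
We can also differentiate the probability of each graph under the integral sign.
This is allowed because
$|\partial_tp_{ij}|=2|v^\top x_j|\,p_{ij}\log(1/p_{ij})\le C\|x\|p_{ij}^{1/2}$, so a
bound of the form \eqref{tail} holds uniformly for $|t|\le1$. The probability of a
graph is a product over unordered pairs of nodes. By symmetry, the product rule
gives $\binom k2$ equal terms. At $t=0$, the term for $\{1,2\}$ integrates $\phi_2$
against the derivative of the law of $(a_{12},a_{21})$, and so it is zero. This
contradicts $v^\top\bH v>0$. \qed

\end{document}
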